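\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rto}{\rightsquigarrow}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{Linear-Time Emergence of Hierarchical Order\\ under Uniform Random Meetings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast hierarchical order emerges in the network formation game of Cisneros-Velarde and Bullo when $n$ myopic agents meet in uniformly random pairs. Two agents are related if they are in the same team or one is a direct or indirect superior of the other. We treat non-consensual agents with arbitrary utility parameters, and consensual agents for whom every promotion covers the cost of one subordinate. From any initial network, with probability exponentially close to one, the fraction of unrelated pairs is below $\varepsilon$ at all but $O_\varepsilon(n)$ of the first $n^2$ meetings. For non-consensual agents and fixed $t$, this fraction is $O(1/t)$ with high probability after $tn$ meetings, which is optimal over initial networks. Started from the empty network, these agents undergo a phase transition at exactly $t=1$, with critical exponent two, whatever the parameters. In a variant where steep rewards are paid for the number of agents below oneself, no teams form from the empty network, and the $O(1/t)$ bound and the phase transition hold for both types of agents. In contrast, agents who obey a ranking fixed in advance need order $n\log n$ meetings to relate a positive fraction of pairs.
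\end{abstract}

\section{Introduction}

A group of strangers rarely stays unranked for long. An old question in the study of dominance is whether the resulting order reveals differences that were already present or is produced by the interactions themselves~\cite{Chase}. Models based on reinforcement~\cite{BTD} and on endorsements~\cite{KCEL} show that interactions can suffice. Cisneros-Velarde and Bullo~\cite{CB} gave a strategic account. In their \emph{network formation game}, identical self-interested agents choose whom to work for, and the equilibrium networks are hierarchies of teams. To explain hierarchy in a large group, however, such an account must also work when each individual has met only a few others. In this paper we prove that it does.

Network formation games are usually studied in two ways. A \emph{static analysis} describes the stable networks~\cite{JW96}. A \emph{dynamic analysis} asks whether myopic agents reach them~\cite{BG,JW02}, and sometimes how long they take~\cite{KL}. The dynamic analysis in~\cite{CB} concerns almost sure convergence. It assumes reward increments that grow with the number $n$ of agents, and it gives no time bound. Exact convergence is in any case slow. Without consent, an equilibrium has a link between every two agents, so reaching it from the empty network takes at least $\binom n2$ meetings. We ask instead when most pairs of agents become connected by a chain of links.

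This question has been answered for two non-strategic processes, which differ in the links they allow. If \emph{every} proposed link is formed, a giant strongly connected component appears after $n$ proposals~\cite{Karp,Luc}. This relies on closing cycles, which status-seeking agents often refuse to do. If only links that \emph{agree with a fixed ranking} are formed, one obtains the random acyclic digraph of Barak and Erd\H{o}s~\cite{BE}. There a positive fraction of pairs becomes connected only after order $n\log n$ proposals~\cite{PT}; see also~\cite{AF}. In the game, whether a link is formed depends on the whole current network, so neither analysis applies. One of our processes forms every proposed link that closes no cycle. It is Tideman's ranked pairs procedure~\cite{Tid} with random priorities, and a directed relative of the constrained random graph processes of~\cite{ESW}. We are not aware of earlier results on when order emerges in it.

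\subsection{Contributions}

Throughout, the pair of agents who meet is chosen uniformly at random. The \emph{disorder} of a network is the fraction of pairs that are not joined by a directed path in either direction.

Our first contribution is that order emerges in linear time (Theorem~\ref{th:linear}). This holds from every initial network, for non-consensual agents with any parameters, and for consensual agents whenever every promotion covers the cost of one subordinate. With probability at least $1-2e^{-n}$, the disorder is below $\varepsilon$ at all but $O(n\varepsilon^{-2}\ln(e/\varepsilon))$ of the first $n^2$ meetings. The number of meetings that each agent needs is therefore independent of the size of the group.

Our second contribution is a sharp description for non-consensual agents. For fixed $t$, the disorder after $tn$ meetings is $O(1/t)$ with high probability (Theorem~\ref{th:rate}), and some games and initial networks attain this rate (Proposition~\ref{pr:opt}). From the empty network there is a phase transition (Theorem~\ref{th:phase}). The fraction of related pairs vanishes for $t\le1$ and has order $(t-1)^2$ just above $t=1$. Neither the threshold nor the exponent depends on the parameters.

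These results do not bound the sizes of the teams that form. Our third contribution shows that large teams are not needed for the phenomenon (Theorem~\ref{th:command}). We let status be the number of agents below oneself, take steep rewards, and start from the empty network. Then no teams form, and the $O(1/t)$ bound and the phase transition hold for both types of agents. The exponent of $t$ cannot be improved even from the empty network. Consensual agents end in a complete ranking in which the expected number of subordinates per agent tends to infinity but is at most $\log_2 n$.

\subsection{Notation and preliminary modeling}

Let $N=\{1,\dots,n\}$ with $n\ge3$, and put $\nu=n(n-1)$. A network $G$ is a set of directed edges $ij$ with $i\ne j$, and $G\pm ij$ is $G$ with the edge $ij$ added or removed. We write $i\rto j$ if $i=j$ or $G$ has a directed path from $i$ to $j$. A \emph{team} is a strongly connected component; when we say that no teams form, we mean that all teams are singletons.

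Agent $i$ is \emph{strictly below} $j$ if $i\rto j$ and $j\not\rto i$. This partially orders the teams. The \emph{level} $\ell_i(G)$ is the largest number of teams in a chain strictly below the team of $i$. Thus $i\rto j$ implies $\ell_i\le\ell_j$, and the inequality is strict if $i$ is strictly below $j$. Two agents are \emph{related} if $i\rto j$ or $j\rto i$.

An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. Utility parameters and initial networks may depend on $n$.

\section{Model and game}

\subsection{Utility definition}

We recall the model of~\cite{CB}. If $ki\in G$ and $ik\notin G$, then $k$ is a \emph{subordinate} of $i$. If both edges are present, the two agents are \emph{collaborators}. Let $S_i(G)$ be the set of subordinates of $i$. For $k\in S_i(G)$, let $P_i(G,k)$ consist of $i$ and those collaborators $j$ of $i$ with $kj\in G$. The utility of $i$ is
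\begin{equation}\label{eq:u}
u_i(G)=\gamma\,|\{j: ij\in G\}|+H(\ell_i(G))-c\sum_{k\in S_i(G)}\frac1{|P_i(G,k)|},
\end{equation}
where $\gamma,c>0$ and $H$ is strictly increasing. We call the rewards \emph{steep} if $H(\ell+1)-H(\ell)>\gamma+cn$ for all $\ell$. This is the regime of the convergence theorem in~\cite{CB}.

\subsection{Formation process and measure of order}

\begin{definition}[Network formation process]\label{def:proc}
Start from a network $G_0$. At each step, select an ordered pair $(i,j)$ of distinct agents uniformly and independently of the past. Agent $i$ severs the edge $ij$ if it is present, and creates it if it is absent, provided that this does not lower her utility. For \emph{consensual} agents, creating the edge also requires that it does not lower the utility of $j$. For \emph{non-consensual} agents there is no such requirement. The network after $m$ steps is $G_m$.
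\end{definition}

\begin{definition}[Disorder]
Let $U_m$ be the set of unordered pairs that are unrelated in $G_m$. The \emph{disorder} is $q_m=|U_m|/\binom n2$.
\end{definition}

The disorder is zero exactly when the teams are totally ordered, that is, when the transitive closure of the network is a \emph{sequential hierarchy} in the terminology of~\cite{CB}. In general, extend the order of the teams to a total order. The resulting sequential hierarchy agrees with the relation $\rto$ on all but a fraction $q_m$ of the pairs.

Our main proofs use only a few features of the agents' behavior.

\begin{definition}[Admissible processes]\label{def:adm}
Let $(G_m)$ be adapted to a filtration $(\cF_m)$. Suppose that step $m+1$ selects a uniform ordered pair $(i,j)$, independently of $\cF_m$, and changes at most the edge $ij$. The process is \emph{admissible} if:
\begin{enumerate}[label=(\Alph*)]
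\item\label{A} $ij$ is created whenever $i$ and $j$ are unrelated and $\ell_j\le\ell_i$;
\item\label{B} $ij$ is severed only if this splits a team.
\end{enumerate}
An admissible process is \emph{open} if, in addition:
\begin{enumerate}[label=(\Alph*),start=3]
\item\label{C} $ij$ is created whenever it is absent and $j$ is not strictly below $i$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pr:adm}
For non-consensual agents, the network formation process is open for all $(\gamma,H,c)$. For consensual agents, it is admissible provided that
\begin{equation}\label{eq:cover}
H(\ell+1)-H(\ell)\ge c\qquad\text{for all }0\le\ell\le n-2 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:model}. Consensual agents need some condition of this kind, since the empty network never changes if $H(1)-H(0)<c$.

\section{Dynamic Analysis}

\begin{problem}[Time scale of emergence]
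After how many steps is a positive fraction of the pairs related, and how fast does the disorder decay afterwards?
\end{problem}

The results of this section are proved in Appendix~\ref{app:dyn}.

\subsection{Emergence in linear time}

\begin{theorem}[Linear time]\label{th:linear}
Consider an admissible process with any initial network, and let $0<\varepsilon\le1$. With probability at least $1-2e^{-n}$,
\[
\bigl|\{m\le n^2: q_m\ge\varepsilon\}\bigr|\le 260\,n\,\varepsilon^{-2}\ln(e/\varepsilon).
\]
In particular, this holds for all non-consensual agents, and for consensual agents under~\eqref{eq:cover}.
\end{theorem}

\begin{remark}[Interpretation of Theorem~\ref{th:linear}]
Since the initial network is arbitrary, the bound applies to every window of $n^2$ steps, whether or not the process converges.

The mechanism is that agents overtake each other. By~\ref{A}, a meeting can reverse the current standing of an unrelated pair, and the new edge then protects the reversal. Because meetings are random, a later ranking must reverse most unrelated pairs of a typical earlier ranking, including pairs that never met. But three rankings cannot be pairwise opposite on the same pair. The proof turns this conflict into a bound on how long pairs can stay unrelated.
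\end{remark}

The disorder is not monotone, since severing an edge may destroy paths. Call a pair $\{u,v\}$ \emph{lost by step $m$} if one of the relations $u\rto v$, $v\rto u$ holds in $G_s$ and fails in $G_{s+1}$ for some $s<m$. Let $\Lambda_m$ be the set of these pairs, and put $\lambda_m=|\Lambda_m|/\binom n2$.

\begin{theorem}[Rate of ordering]\label{th:rate}
Consider an admissible process with any initial network.
\begin{enumerate}
\item With probability at least $1-n^3e^{-n}$, we have $q_m\le1000\,n/m+3\lambda_m$ for all $1\le m\le n^2$.
\item Suppose that the process is open, as it is for non-consensual agents. If $1\le m=o(n^{5/4})$, then $q_m\le1001\,n/m$ with high probability. Moreover, $\E q_m\le C(n/m+n^{-1/4})$ for all $m\ge1$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proposition}[Optimality of the rate]\label{pr:opt}
Fix $t\ge1$. For steep rewards and either type of agents, there is an initial network from which $q_{\lfloor tn\rfloor}\ge1/(5t)$ with high probability.
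\end{proposition}

\subsection{The phase transition}

For $t>1$, let $\theta(t)$ be the positive root of $\theta=1-e^{-t\theta}$, and let
\[
\beta(t)=t-\frac1t-2\ln t=\int_1^t\Bigl(1-\frac1s\Bigr)^2ds>0 .
\]
For $t\le1$ put $\theta(t)=0$.

\begin{theorem}[Phase transition]\label{th:phase}
Consider an admissible process started from the empty network. Fix $t,\eta>0$ and let $m=\lfloor tn\rfloor$. With high probability:
\begin{enumerate}
\item $1-q_m\le2\theta(t)^2+\eta$;
\item if the process is open and $t>1$, then $1-q_m\ge\beta(t)/(t-1)-\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation of Theorem~\ref{th:phase}]
For non-consensual agents, macroscopic order appears at exactly $t=1$. As $t\downarrow1$, the lower and upper bounds are asymptotic to $(t-1)^2/3$ and $8(t-1)^2$. By Karp's theorem (Appendix~\ref{app:basic}), the fraction of pairs of teammates is at most $\theta(t)^4+o(1)$. So just above the threshold, most related pairs are strictly ranked.

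For either type of agents in Theorem~\ref{th:linear} and fixed $\varepsilon\in(0,1)$, the two theorems show that from the empty network the disorder first falls below $\varepsilon$ after $\Theta(n)$ steps, with high probability.
\end{remark}

\begin{remark}[Comparison with a ranking fixed in advance]
Start from the empty network, and suppose that a selected edge is formed only if it points upward in a given ranking. Counting increasing paths, the expected number of related pairs after $m$ steps is at most
$\sum_{k\ge1}\binom n{k+1}(m/\nu)^k\le ne^{m/(n-1)}$.
This is $o(n^2)$ for $m\le(1-\eta)n\ln n$. In this sense a group creates an order faster than it can reveal one, by a factor of order $\log n$.
\end{remark}

\subsection{Hierarchies without teams}

Under~\eqref{eq:u}, even steep rewards do not prevent teams. In the network $\{ji,ki\}$, for instance, agent $i$ can add $ij$ and keep her level. The following variant removes this possibility.

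\begin{definition}[Command game]
In the \emph{command game}, $\ell_i(G)$ in~\eqref{eq:u} is replaced by the number $\sigma_i(G)$ of agents strictly below $i$, and the rewards are steep.
\end{definition}

\begin{theorem}[Strict hierarchies]\label{th:command}
Run the process of Definition~\ref{def:proc} for the command game, from the empty network and with either type of agents. The network is always acyclic, and with probability one it eventually orders all agents. Moreover:
\begin{enumerate}
\item Both bounds of Theorem~\ref{th:phase} hold. With probability at least $1-n^3e^{-n}$, we have $q_m\le1000\,n/m$ for all $1\le m\le n^2$.
\item For every fixed $t>0$,
\[
\liminf_{n\to\infty}\ \frac1n\sum_{m<tn}\E q_m\ \ge\ \ln\Bigl(1+\tfrac18\ln(1+8t)\Bigr).
\]
\item For consensual agents, the final number $K$ of edges satisfies $\E\,2^K\le n!$. Hence $\E K\le n\log_2n$. On the other hand, $\E K/n\to\infty$.
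\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation of Theorem~\ref{th:command}]
After $tn$ steps, all but a fraction $O(1/t)$ of the pairs have already received their final relative rank. The bound in~(ii) tends to infinity with $t$. Hence $1/t$ cannot be replaced by any decreasing function that is integrable at infinity, such as $t^{-1-\eta}$.
\end{remark}

\section{Conclusion}

Under uniform meetings, and under~\eqref{eq:cover} when consent is required, the incentives of~\cite{CB} relate all but an arbitrarily small fixed fraction of pairs after a bounded number of meetings per agent. Without consent, order appears from the empty network at the same threshold as if every proposed link were formed.

Three questions remain open. First, we do not know whether the term $\lambda_m$ in Theorem~\ref{th:rate} is negligible for consensual agents with utility~\eqref{eq:u}, nor where their threshold lies. Second, we have not bounded the team sizes produced by~\eqref{eq:u} under steep rewards. Third, we conjecture that $K=\Theta(n\log n)$ with high probability in the command game. Of this, Theorem~\ref{th:command} proves only the upper bound.

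\appendix

\section{Basic facts on random digraphs}\label{app:basic}

In the random digraph $D(n,p)$, each of the $\nu$ edges is present independently with probability $p$. We use two published results.

The first is Karp's theorem~\cite{Karp}. For fixed $t>1$, with high probability $D(n,t/n)$ has $(\theta(t)^2+o(1))n^2$ ordered pairs joined by a path. Its largest strong component has $(\theta(t)^2+o(1))n$ vertices, and each of the others has $o(n)$.

The second is Robinson's formula~\cite{Rob}; see also~\cite[Section~1.2 and Lemma~2.8]{DPRRW}. If $a_k$ is the probability that $D(k,p)$ is acyclic and $\rho=1-p$, then
\begin{equation}\label{eq:rob}
\sum_{k\ge0}a_k\,\rho^{-\binom k2}\frac{z^k}{k!}=\frac1{\phi(z)},\qquad \phi(z)=\sum_{k\ge0}\rho^{\binom k2}\frac{(-z)^k}{k!}.
\end{equation}
Precise asymptotics of $a_n$ are derived in~\cite{DPRRW}. We need only the following weaker estimate, and include a short proof for completeness.

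\begin{lemma}\label{lem:acyc}
If $np\to\tau>1$, then $a_n\le\exp(-n\beta(\tau)/2+o(n))$.
\end{lemma}

\begin{proof}
The entire function $\phi$ satisfies $\phi'(z)=-\phi(\rho z)$. On the initial interval of $[0,\infty)$ where $\phi>0$, the function $f=-\phi'/\phi$ therefore satisfies $f(z)=\exp\int_{\rho z}^zf$.

Take $p'>p$ and $z_0=1/(ep')$. Let $g:[0,z_0]\to[1,e]$ be the increasing solution of $g=e^{p'zg}$. It is parametrized by $z=ye^{-y}/p'$ and $g=e^y$ for $0\le y\le1$, which gives $\int_0^{z_0}g=1/(2p')$.

We have $f(0)=g(0)=1$ and $f'(0)=p<p'=g'(0)$. At a first point $z>0$ with $f(z)=g(z)$, we would get $f(z)\le e^{pzg(z)}<g(z)$. Hence $f\le g$ wherever both are defined. It follows that $\phi\ge e^{-1/(2p')}$ on $[0,z_0]$.

The series on the left of~\eqref{eq:rob} has nonnegative coefficients, so it converges at $z_0$ by Pringsheim's theorem. Bounding its $n$th term by its sum and letting $p'\downarrow p$ gives
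$a_n\le n!\,\rho^{\binom n2}(ep)^ne^{1/(2p)}$. Stirling's formula completes the proof.
\end{proof}

We sometimes use \emph{continuous time}. Each ordered pair then has an independent Poisson clock of rate $1/n$, and is selected when its clock rings. The steps occur at total rate $n-1$. We write $G(s)$ and $q(s)$ for the network and its disorder at time $s$. The pairs that have rung by time $s$ form a copy of $D(n,1-e^{-s/n})$.

\section{Proofs for the Model section}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{pr:adm}]
Creating $ij$ never raises the management cost of $i$. Indeed, the cost is unchanged if $ji\notin G$. Otherwise $j$ stops being a subordinate of $i$, and the remaining sets $P_i(G,k)$ can only grow.

Suppose that $ij$ is absent and $j$ is not strictly below $i$. If $i\rto j$, the new edge does not change the relation $\rto$. If $i$ and $j$ are unrelated, it changes neither the set of agents who reach $i$ nor the edges among them. In both cases $\ell_i$ is unchanged, so $i$ gains at least $\gamma$. This proves~\ref{C}, and hence~\ref{A}, for non-consensual agents.

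If $i$ and $j$ are unrelated and $\ell_j\le\ell_i$, the new edge raises the level of $j$ to $\ell_i+1$ and raises her cost by at most $c$. Under~\eqref{eq:cover} she consents. This proves~\ref{A} for consensual agents.

Finally, suppose that severing $ij$ splits no team. Then no level rises, so $i$ loses at least $\gamma$. This proves~\ref{B}.
\end{proof}

\section{Proofs for the Dynamic Analysis section}\label{app:dyn}

We begin with three lemmas on an arbitrary admissible process. Let $D$ be the number of severances during the first $n^2$ steps.

\begin{lemma}\label{lem:sever}
Given the past, each step severs an edge with probability at most $2/n$. Moreover, $\Prob(D>5n)\le e^{-n}$.
\end{lemma}

\begin{proof}
In each team, choose a root, a spanning tree directed towards it, and a spanning tree directed away from it. Removing an edge outside these trees splits no team. By~\ref{B}, at most $2(n-1)$ of the $\nu$ selections lead to a severance. Hence $\E\,2^D\le(1+2/n)^{n^2}\le e^{2n}$, and Markov's inequality gives the second claim.
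\end{proof}

We refine the levels to rankings $\pi_m:N\to\{1,\dots,n\}$. The bijection $\pi_0$ sorts the agents by increasing level in $G_0$, with ties broken by index. The bijection $\pi_{m+1}$ sorts them by increasing level in $G_{m+1}$, with ties broken by $\pi_m$. Write $u\prec_m v$ if $\pi_m(u)<\pi_m(v)$.

\begin{lemma}\label{lem:rank}\
\begin{enumerate}
\item If $u\prec_mv$ and $u,v$ are related in $G_m$, then $u\rto v$ in $G_m$.
\item Suppose that $ij$ is created at step $s+1$, and that $\{i,j\}\in U_s$ or $i\prec_sj$. Then $i\prec_mj$ for all $m\ge s+1$ until this edge is severed.
\item If $a\le s\le m$, every pair outside $U_a\cup\Lambda_m$ is related in $G_s$ and is ordered alike by $\pi_a$ and $\pi_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) failed, then $v$ would be strictly below $u$, and so $\ell_v<\ell_u$, contrary to $u\prec_mv$. Next, the tie-breaking rule gives the implication
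\[
u\prec_mv\ \text{ and }\ u\rto v\text{ in }G_{m+1}\quad\Longrightarrow\quad u\prec_{m+1}v .
\]
Together with (i), this proves (iii) by induction on $s$. It also proves (ii), since an edge $ij$ between unrelated agents places $i$ strictly below $j$.
\end{proof}

The next lemma is the main step. Replacing rankings by a finite family of coarse approximations is the bracketing device of empirical process theory~\cite{VW}. Here it is used to compare the rankings of the process with each other.

For an integer $1\le w\le n$, define the \emph{block maps} $b_s(v)=\lceil\pi_s(v)/w\rceil$.

\begin{lemma}[Overtaking lemma]\label{lem:main}
Fix $a$ and $w$. Let $\cB$ be a nonempty finite $\cF_a$-measurable family of maps $N\to\mathbb Z$. Let $\cT\subseteq\{a,\dots,n^2\}$ be a random set with $\{s\in\cT\}\in\cF_s$ for all $s$, and put $T=|\cT|$. For an unordered pair $p$, let $T_p=|\{s\in\cT:p\in U_s\}|$.

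With probability at least $1-e^{-n}$, the following holds. If $T\ge1$, $D\le5n$, and $b_s\in\cB$ for all $s\in\cT$, then
\begin{equation}\label{eq:main}
\binom n2^{-1}\sum_p\Bigl(\frac{T_p}T\Bigr)^2\le\frac{97n+16\ln|\cB|}{T}+\frac{2(w-1)}{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a bound for every fixed map.} Condition on $\cF_a$. For $b\in\cB$, let $X_s(b)$ be the number of ordered pairs $(v,u)$ with
\[
\{u,v\}\in U_s,\qquad u\prec_sv,\qquad b(u)<b(v).
\]
Say that step $s+1$ \emph{contradicts} $b$ if $s\in\cT$ and one of these pairs is selected. Let $Y_m(b)$ be the number of such steps among the first $m$. For $s\in\cT$, step $s+1$ contradicts $b$ with conditional probability $X_s(b)/\nu$. Since $1-x/2\le e^{-x/2}$, the sequence
\[
2^{-Y_m(b)}\exp\Bigl(\frac1{2\nu}\sum_{s\in\cT,\ s<m}X_s(b)\Bigr),\qquad m\ge a,
\]
is a nonnegative supermartingale with initial value one. By the maximal inequality and a union bound, with probability at least $1-e^{-n}$,
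\begin{equation}\label{eq:ville}
\sum_{s\in\cT,\ s<m}X_s(b)\le2\nu\bigl(Y_m(b)+n+\ln|\cB|\bigr)\qquad\text{for all }b\in\cB\text{ and }m\ge a .
\end{equation}
From now on assume~\eqref{eq:ville} and the three conditions of the lemma.

\emph{Step 2: the current ranking is rarely contradicted.} Let $m\in\cT$, and consider one of the first $m$ steps that contradicts $b_m$. It selects an unrelated pair $(v,u)$ with $\ell_u\le\ell_v$, so it creates the edge $vu$ by~\ref{A}. But $b_m(u)<b_m(v)$ implies $u\prec_mv$. By Lemma~\ref{lem:rank}(ii), the edge has been severed by step $m$. Assigning to each such step the next severance of its edge is injective. Hence $Y_m(b_m)\le D\le5n$.

\emph{Step 3: double counting.} Let $Z$ be the number of triples $(p,s,m)$ such that $s<m$ lie in $\cT$, $p\in U_s$, and $\pi_s$ and $\pi_m$ order $p$ alike. For given $s$ and $m$, such a pair $p$ is either counted by $X_s(b_m)$ or lies inside a block of $b_m$. At most $n(w-1)/2$ pairs lie inside blocks. Applying~\eqref{eq:ville} with $b=b_m$ and summing over $m\in\cT$, we obtain
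\[
Z\le2\nu T\bigl(6n+\ln|\cB|\bigr)+\frac{T^2}2\cdot\frac{n(w-1)}2 .
\]
On the other hand, the $T_p$ times at which $p$ is unrelated fall into two classes, according to how $p$ is ranked. At least $T_p^2/4-T_p/2$ pairs of these times lie in a common class. Hence
\[
Z\ge\frac14\sum_pT_p^2-\frac{\nu T}4 .
\]
Compare the two bounds and divide by $\nu T^2/8$. Since $96n+2\le97n$, this gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Apply Lemma~\ref{lem:main} with $a=0$, $\cT=\{s\le n^2:q_s\ge\varepsilon\}$ and $w=1+\lfloor\varepsilon^2(n-1)/4\rfloor$. Let $\cB$ consist of all maps $N\to\{1,\dots,\lceil n/w\rceil\}$. Since $n/w\le6/\varepsilon^2$, we have $|\cB|\le(7/\varepsilon^2)^n$.

Suppose $T\ge1$. The average of $T_p/T$ over all pairs is at least $\varepsilon$, so the left side of~\eqref{eq:main} is at least $\varepsilon^2$. The last term of~\eqref{eq:main} is at most $\varepsilon^2/2$. By Lemmas~\ref{lem:sever} and~\ref{lem:main}, with probability at least $1-2e^{-n}$,
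\[
T\le2n\varepsilon^{-2}\bigl(97+16\ln(7/\varepsilon^2)\bigr)\le260\,n\,\varepsilon^{-2}\ln(e/\varepsilon).\qedhere
\]
\end{proof}

For open processes, shortcuts make the loss of a relation unlikely.

\begin{lemma}\label{lem:loss}
For an open process with any initial network, $\E\lambda_m\le106(1+m/n)/\sqrt n$.
\end{lemma}

\begin{proof}
We may assume $n\ge25$. Fix distinct agents $x,y$. If $x\rto y$ in $G_s$, let $d_s$ be the length of a shortest path from $x$ to $y$, and put $h_s=1/\max(d_s,\sqrt n)$. Otherwise put $d_s=h_s=0$. Step $s+1$ destroys the relation $x\rto y$ with conditional probability at most $d_s/\nu$, because it must select an edge of any given shortest path.

Suppose that $d_s=d\ge2\sqrt n$, and let $v_0,\dots,v_d$ be a shortest path. There are at least $d^2/25$ pairs $(v_k,v_l)$ with $k\le d/5$ and $l\ge4d/5$. Each is a missing edge, and by~\ref{C} it is created if selected. The distance then drops to at most $2d/5+1\le d/2$, so $h$ rises by at least $1/d$. Thus
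\[
\E\bigl[(h_{s+1}-h_s)^+\mid\cF_s\bigr]\ge\frac{d_s}{25\nu}\,\mathbf 1\{d_s\ge2\sqrt n\}.
\]
The sequence $h_s$ lies in $[0,1/\sqrt n]$ and decreases only at severances. By Lemma~\ref{lem:sever}, its expected total increase during $m$ steps is at most $(1+2m/n)/\sqrt n$. So the probability that $x\rto y$ is destroyed during these steps is at most
\[
\sum_{s<m}\frac{\E d_s}\nu\le\frac{2m\sqrt n}\nu+\frac{25(1+2m/n)}{\sqrt n}\le\frac{53(1+m/n)}{\sqrt n}.
\]
Adding the bounds for the two orders of a pair proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
\textbf{Part (i).} When the disorder is small, the ranking can move very little. We may therefore use finer blocks without enlarging the family $\cB$.

For each power of two $a$ with $2a\le n^2$ and each $1\le w\le n$, apply Lemma~\ref{lem:main} with $\cT=\{a,\dots,2a\}$ and
\[
\cB=\Bigl\{b:N\to\mathbb Z\ :\ \sum_v|b(v)-b_a(v)|\le17n\Bigr\}.
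\]
Here $|\cB|\le2^n\binom{18n}n\le(36e)^n\le e^{5n}$. With probability at least $1-n^3e^{-n}$, all these applications succeed and $D\le5n$. We work on this event.

Fix $m\le n^2$ and a power of two $a$ with $2a\le m$. Put $\delta=q_a+\lambda_m$ and $w=1+\lfloor\delta(n-1)/16\rfloor$. For $a\le s\le2a$, Lemma~\ref{lem:rank}(iii) shows that $\pi_a$ and $\pi_s$ disagree on at most $\delta\nu/2$ pairs. The displacement of an agent is at most the number of such pairs containing her, so $\sum_v|\pi_s(v)-\pi_a(v)|\le\delta\nu$, as in~\cite{DG}. Therefore
\[
\sum_v|b_s(v)-b_a(v)|\le n+\delta\nu/w\le17n,
\]
that is, $b_s\in\cB$.

Every pair in $U_{2a}\setminus\Lambda_m$ is unrelated throughout $\cT$, so it has $T_p=T$. Hence~\eqref{eq:main} gives $q_{2a}-\lambda_m\le177n/a+\delta/8$, or
\[
q_{2a}\le\frac{177n}a+\frac{q_a}8+\frac98\lambda_m .
\]
Starting from $q_1\le1$, induction yields $q_a\le472\,n/a+2\lambda_m$ for all powers of two $a\le m$. For the largest such $a$ we have $a>m/2$ and $q_m\le q_a+\lambda_m$. This proves (i).

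\textbf{Part (ii).} If $m=o(n^{5/4})$, then Lemma~\ref{lem:loss} and Markov's inequality give $3\lambda_m\le n/m$ with high probability. This proves the first claim. For $m\le n^{5/4}$, the bound on $\E q_m$ follows by taking expectations in (i) and using Lemma~\ref{lem:loss}. For larger $m$, apply that case to the process restarted at step $m-\lfloor n^{5/4}\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:opt}]
Let $m=\lfloor tn\rfloor$ and $k=\lceil3t\rceil\le4t$. Split $N$ into cells $C_1,\dots,C_k$ whose sizes differ by at most one, and choose $z_r\in C_r$. Let $G_0$ consist of all edges from a cell to a later cell, together with the edges $uz_r$ for $u\in C_r\setminus\{z_r\}$.

Let $F$ be the digraph of the pairs that are selected in the first $m$ steps and lie inside a cell. Any $l$ given edges all belong to $F$ with probability at most $(m/\nu)^l$, and $\lceil n/k\rceil m/\nu\le1/2$ for large $n$. Counting paths shows that each agent reaches at most two agents in $F$ in expectation, herself included. Counting cycles shows that, with high probability, no $z_r$ lies on a cycle of $F$. On this last event, we prove by induction that during the first $m$ steps no initial edge is severed and no edge to an earlier cell is created.

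An initial edge between two cells lies in no team, so it is not severed. Severing $uz_r$ requires $uz_r\in F$ and $z_r\rto u$. A shortest path from $z_r$ to $u$ stays in $C_r$ and uses no initial edge. It would therefore complete a cycle of $F$ through $z_r$.

Now let $i\in C_r$ consider an edge to $j\in C_{r'}$ with $r'<r$. The agents strictly below $i$ in $G+ij$ are not reachable from $j$. So they lie in $C_1\cup\dots\cup C_{r'}$, they are strictly below $z_{r'}$ in $G$, and the new edge does not affect the paths among them. It follows that $\ell_i(G+ij)\le\ell_{z_{r'}}(G)<\ell_i(G)$. Since the rewards are steep, $i$ declines. This completes the induction.

Consequently, if $u,v\in C_r$ and $u\rto v$ in $G_m$, then $v$ is reachable in $F$ from $u$ or from $z_r$. The expected number of pairs with the latter property is at most $4n$. Since a fraction $(1+o(1))/k$ of all pairs lie inside cells, $q_m\ge1/(5t)$ with high probability.
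\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:phase}]
We use continuous time.

\textbf{Part (i).} Let $t'>\max(t,1)$. With high probability, $m$ steps have occurred by time $t'$, and then $G_m$ is contained in a copy of $D(n,t'/n)$. Apply Karp's theorem with $t'$ close to $\max(t,1)$. The same comparison shows that
\begin{equation}\label{eq:sub}
\sup_{s\le1}\,(1-q(s))\to0\quad\text{in probability}.
\end{equation}

\textbf{Part (ii).} Fix $1<\tau<t$. Call the ordered pair $(i,j)$ \emph{blocked} at a given moment if $i$ and $j$ are related and $j\prec i$ just before that moment. Apart from the times of rings, exactly $(1-q(s))\nu/2$ pairs are blocked at time $s$. Let $A$ be the digraph of the pairs that ring during $[0,\tau]$ while unblocked. Let $\cA$ be the class of digraphs that can be made acyclic by deleting at most $\ln n$ edges.

We first show that $A\in\cA$ with high probability. Suppose that $(i,j)\in A$ rings exactly once in $[0,\tau]$. At that ring the edge is absent, and $j$ is not strictly below $i$ because the pair is unblocked. By~\ref{C} the edge is created, and it is not severed by time $\tau$. Lemma~\ref{lem:rank}(ii) gives $i\prec j$ at time $\tau$. So these edges form an acyclic digraph. The expected number of pairs that ring more than once is at most $\tau^2/2$, which proves the claim.

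Next give each ordered pair a second, independent clock of rate $1/n$, which has no effect on the process. Let $A'$ be $A$ together with the pairs whose second clock rings during $[0,\tau]$ while they are blocked. Each pair thus follows its first clock while unblocked and its second while blocked. This switching is predictable, so the spliced clocks are again independent Poisson processes of rate $1/n$. Hence $A'$ is distributed as $D(n,p)$ with $p=1-e^{-\tau/n}$.

Put $J=\int_0^\tau(1-q(s))\,ds$. Given the process, the probability that no second clock rings while its pair is blocked is $e^{-(n-1)J/2}$, and in that case $A'=A$. Therefore
\[
\E\bigl[\mathbf 1\{A\in\cA\}\,e^{-(n-1)J/2}\bigr]\le\Prob\bigl(D(n,p)\in\cA\bigr)\le(1+\nu)^{\ln n}a_n\le e^{-n\beta(\tau)/2+o(n)} .
\]
The middle inequality holds because each member of $\cA$ is an acyclic digraph with at most $\ln n$ edges added, and adding edges does not increase the probability of a digraph when $p\le1/2$. The last inequality is Lemma~\ref{lem:acyc}. It follows that, for every fixed $\eta'>0$, we have $J\ge\beta(\tau)-\eta'$ with high probability.

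With high probability, at most $m$ steps occur by time $\tau$. Then $1-q(s)\le1-q_m+\lambda_m$ for all $s\le\tau$. By~\eqref{eq:sub} and Lemma~\ref{lem:loss}, we get $J\le(\tau-1)(1-q_m)+\eta'$ with high probability. Taking $\tau$ close to $t$ and $\eta'$ small proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:command}]
Suppose that the network is acyclic and that $(i,j)$ is selected. If $ij$ is present, severing it costs $i$ the amount $\gamma$ and changes nothing else for her. If $ij$ is absent, there are three cases.

\emph{Case 1: $j\rto i$.} The new edge leaves the set of agents who reach $i$ unchanged, but $j$ is no longer strictly below $i$. So $\sigma_i$ drops, and $i$ declines because the rewards are steep.

\emph{Case 2: $i$ and $j$ are unrelated.} Then $i$ gains $\gamma$, and $\sigma_j$ rises at a cost of $c$ to $j$. The edge is created for either type of agents.

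\emph{Case 3: $i\rto j$.} Then $i$ gains $\gamma$ and $j$ loses $c$. The edge is created only for non-consensual agents, and it does not change the relation $\rto$.

Thus the network stays acyclic, no edge is severed, and each pair is related once it has been selected. Under the same selections, the two types of agents produce the same relation $\rto$. The non-consensual process is open and has $\lambda_m=0$. Hence \textbf{part (i)} follows from Theorems~\ref{th:rate} and~\ref{th:phase}.

\medskip
\textbf{Part (ii).} We use non-consensual agents and continuous time. Fix an agent $v$. The \emph{background} process is the process run on $N\setminus\{v\}$ with the clocks of the pairs that avoid $v$. Let $q^\circ(s)$ be its disorder, and let $w_1,\dots,w_{n-1}$ be its final order, from bottom to top.

\emph{Step 1: inserting $v$.} For $0\le x\le n-1$, insert $v$ into this order above exactly $x$ agents. Call a pair $(i,j)$ \emph{$x$-forward} if $i$ precedes $j$ in the resulting order, and \emph{$x$-backward} otherwise. Let $F_x(s)$ be the digraph of the $x$-forward pairs that have rung by time $s$. It contains the background network at time $s$. Let $E_x$ be the event that, whenever an $x$-backward pair $(i,j)$ containing $v$ rings at a time $s\le t$, we have $j\rto i$ in $F_x(s)$.

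On $E_x$ we have $G(s)=F_x(s)$ for all $s\le t$, by induction over the rings. A forward edge closes no cycle, so it is formed. A backward edge avoiding $v$ was declined in the background, so it closes a cycle there and hence in $F_x(s)$. A backward edge containing $v$ closes a cycle by the definition of $E_x$.

If $E_x$ and $E_y$ both hold with $x<y$, then $G(t)$ is compatible with both orders, so $w_{x+1},\dots,w_y$ are unrelated to $v$. The number of events $E_x$ that hold is therefore at most one more than the number of agents unrelated to $v$. By symmetry among the agents,
\begin{equation}\label{eq:slots}
\E q(t)+\frac1n\ge\frac1n\sum_{x=0}^{n-1}\Prob(E_x)=\frac1n\sum_{x=0}^{n-1}\E\exp\Bigl(-\frac1n\int_0^tQ_x(s)\,ds\Bigr),
\end{equation}
where $Q_x(s)$ is the number of agents unrelated to $v$ in $F_x(s)$. The equality follows by conditioning on the background and on the $x$-forward clocks.

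\emph{Step 2: bounding $Q_x$.} For $1\le k\le n$, consider the clock of $(v,w_{x+k})$, using an independent dummy clock of rate $1/n$ if the index is out of range. Let $g^+(s)$ be the least $k$ whose clock has rung by time $s$, or $n+1$ if there is none. Define $g^-(s)$ in the same way from the pairs $(w_{x+1-k},v)$.

Let $R_y^+(s)$ and $R_y^-(s)$ count the agents after and before $w_y$, respectively, that are unrelated to $w_y$ in the background at time $s$. Both are zero if $y$ is out of range. By transitivity, at each time
\[
Q_x\le(g^+-1)+(g^--1)+R^+_{x+g^+}+R^-_{x+1-g^-} .
\]
Given the background, the processes $g^+$ and $g^-$ are independent. Their common law depends neither on $x$ nor on the background. So when we substitute this bound into~\eqref{eq:slots}, we may use the same copy of $(g^+,g^-)$ for all $x$. For any values of $g^\pm$, the last two terms sum over $x$ to at most $2\binom{n-1}2q^\circ\le n^2q^\circ$. Jensen's inequality, applied first over $x$ and then over the background, gives
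\begin{equation}\label{eq:jensen}
\E q(t)+\frac1n\ge\zeta^2\exp\Bigl(-\int_0^t\E q^\circ(s)\,ds\Bigr),\qquad\zeta=\E\exp\Bigl(-\frac1n\int_0^t(g^+(s)-1)\,ds\Bigr).
\end{equation}

\emph{Step 3: bounding $\zeta$.} Call the clocks that define $g^+$ red, and put an independent blue clock of rate $1/n$ at each site $k\le n$. Then $\zeta$ is the probability that no blue clock rings, at a time $s\le t$, at a site $k<g^+(s)$.

The total number $M$ of rings is Poisson with mean $2t$. We may generate each ring by a fair color and a uniform mark in $(0,n]$ whose ceiling is its site. The event in question holds if every ring whose mark is a new minimum is red. By the classical theory of records, the $r$th mark is a new minimum with probability $1/r$, independently over $r$. Hence
\[
\zeta\ge\E\prod_{r=1}^M\Bigl(1-\frac1{2r}\Bigr)=\E\Bigl[4^{-M}\binom{2M}M\Bigr]\ge\E(1+4M)^{-1/2}\ge(1+8t)^{-1/2}.
\]

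\emph{Step 4: removing the background.} Let $I$ be the number of agents who belong to no pair that has rung by time $s$. Uniformly for bounded $s$, we have $\E I\ge ne^{-2s}$ and $\operatorname{Var}I=O(n)$. Given that $v$ is such an agent, the others follow the background process. By symmetry,
\[
\E[q(s)I]/\E I=\E q^\circ(s)+O(1/n).
\]
Also $|\E[q(s)I]-\E q(s)\,\E I|\le\sqrt{\operatorname{Var}I}$. Thus $\E q^\circ(s)=\E q(s)+O(n^{-1/2})$.

Put $\Phi(t)=\int_0^t\E q(s)\,ds\le t$. Now~\eqref{eq:jensen} gives $e^{\Phi(t)}\Phi'(t)\ge(1+8t)^{-1}-o(1)$, uniformly for bounded $t$. Integrating,
\[
e^{\Phi(t)}\ge1+\tfrac18\ln(1+8t)-o(1).
\]
Finally, let $K_m$ be the number of the first $m$ steps that select an unrelated pair, so that $\E K_m=\sum_{s<m}\E q_s$. The expected number of such steps by time $t$ is $(n-1)\Phi(t)$. The total number of steps by time $t$ differs from $tn$ by $O(\sqrt n)$ in expectation. Hence $\frac1n\sum_{m<tn}\E q_m=\Phi(t)+o(1)$, which proves (ii).

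\medskip
\textbf{Part (iii).} By Cases 1--3, consensual agents have exactly $K_m$ edges after $m$ steps. We argue as in the proof of Kraft's inequality. Fix a linear order $\pi$ of $N$. When an unrelated pair is selected, its two orientations are equally likely. Hence
\[
2^{K_m}\,\mathbf 1\{\text{all edges of $G_m$ point upward in }\pi\}
\]
is a martingale with mean one. Since $G_m$ is acyclic, the indicator equals one for at least one $\pi$. Summing over $\pi$ gives $\E\,2^{K_m}\le n!$, and monotone convergence gives $\E\,2^K\le n!$. By Jensen's inequality, $\E K\le\log_2n!\le n\log_2n$. Lastly, $\E K\ge\sum_{m<tn}\E q_m$ for every $t$, so (ii) implies $\E K/n\to\infty$.
\end{proof}

\end{document}
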